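\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\carry}{\textsc{Carry}}
\newcommand{\ucrl}{\textsc{Ucrl2}}
\newcommand{\bon}{\mathrm{bon}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Switching Markov Decision Processes with a Rarely Changing\\ Optimal Policy: A Sharp $T^{1/4}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
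\maketitle

\begin{abstract}
We study reinforcement learning along a single trajectory of a communicating Markov decision process whose rewards and transitions change $l$ times in $T$ steps. Regret $\sqrt{lT}$ is optimal in the worst case, but this rate treats every change as if it made the optimal policy obsolete. We show that if the optimal policy switches only $k$ times, then regret $\sqrt{(k+1)T}+l^{2/3}T^{1/3}$ is attainable, up to factors polynomial in the diameter, the numbers of states and actions, and $\log T$. Thus $T^{1/4}$ arbitrary changes that preserve an optimal policy leave the stationary rate $\sqrt T$ intact. The exponent $1/4$ is sharp, as we show by a lower bound of order $(lT)^{2/5}$. We also show that no polynomial-time algorithm obtains such an improvement over $\sqrt{lT}$, unless parities can be learned efficiently from noisy examples.
\end{abstract}

\section{Introduction}
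In many applications of Markov decision processes (MDPs), the environment changes much more often than the right way to act in it. Demand at a shop may rise and fall, altering the rewards, the transition probabilities and the achievable profit, while the same ordering rule stays optimal for months. In the \emph{switching-MDP} model of \citet{JOA10} and \citet{GOA18}, each of these events counts as a change. The known algorithms respond by forgetting, through a sliding window or a restart, and they pay the full cost of learning again after each change.

For multi-armed bandits this cost is unnecessary: only switches of the best arm matter \citep{ACFS02,SK22}. We ask how far the same is true for MDPs. There are two obstacles. First, there are exponentially many policies, so they must share data, and the transition model through which data are usually shared keeps changing. Second, moving between parts of the state space is costly. Different policies are therefore observed at different times, and a difference between policies can be mistaken for a change of the environment.

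\subsection{Main contribution}
Consider a switching-MDP with $S$ states, $A$ actions, diameter at most $D$ and $l$ changes, in which the optimal policy switches $k$ times. We give an algorithm, \carry, with expected regret
\[
\tO\Big(DS^4A^{7/2}\big(\sqrt{(k+1)T}+l^{2/3}T^{1/3}\big)\Big).
\]
We need no resets, no mixing assumption, and no restriction on the size or spacing of the changes. For $k\ll l\ll T$ the bound improves on the best known rate $\sqrt{lT}$ \citep{WL21}. To our knowledge it is the first to do so in this model. For $l\le (k+1)^{3/4}T^{1/4}$ it gives the rate $\sqrt{(k+1)T}$, which is optimal even for bandits.

This range of $l$ is the largest possible. We prove a lower bound of order $(k+1)^{1/5}(lT)^{2/5}$, which overtakes $\sqrt{(k+1)T}$ at exactly the same point. In particular, the bandit result does not extend in full, and neither does the natural guess $\sqrt{(k+1)T}+l$. That guess becomes correct if the learner is told the optimal average reward.

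The result is statistical. \carry\ keeps a weight for each deterministic policy, and we show that superpolynomial time is necessary under a standard hardness assumption.

\subsection{Related work}
\citet{JOA10} and \citet{GOA18} obtain regret $l^{1/3}T^{2/3}$ with restarts and with a sliding window, respectively. \citet{OGA19} and \citet{CSZ20} treat gradual change. \citet{WL21} reach $\sqrt{lT}$ when either $l$ or $D$ is known. For episodic piecewise-stationary MDPs, see also \citet{GHV26}. All of these bounds measure how much the model changes.

For bandits, the rate $\sqrt{(k+1)T}$ is due to \citet{ACFS02}. It holds without knowledge of $k$ by results of \citet{SK22}, \citet{AGL23} and \citet{Z26}. \citet{FYWX20} give bounds involving the variation of the optimal policy, for episodic MDPs with fixed transitions and full information.

When transitions change in every episode, competing with a fixed policy is hard both computationally \citep{ABKSS13} and statistically \citep{TWYS21}. Positive episodic results assume that the transitions stay close to one kernel \citep{JLRCWL23} or change in only a few layers \citep{SLM26}. Without resets, rewards that change at every step already force regret $T^{2/3}$ up to logarithms \citep{DDKP14}.

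We borrow several tools. The weight update is fixed share \citep{HW98}, with a bonus in the spirit of Exp3.P \citep{ACFS02}. Launching fresh copies of a stationary algorithm at random scales is the idea of \citet{WL21}. We combine it with randomized debiasing \citep{RG15} and a form of Lepski's method \citep{L90}. Evaluating many policies on shared experience goes back at least to \citet{KMN99}. Our hardness reduction adapts the parity construction of \citet{ABKSS13}. The main new ingredients are the way one trajectory is divided among all policies (Lemma~\ref{lem:carry}) and the lower bound construction.

\subsection{Outline}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:alg} describes \carry\ and states all results. Section~\ref{sec:analysis} proves the upper bound and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:disc} lists open questions. The remaining proofs are in the appendix.

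\section{Problem setting}\label{sec:setting}
The state space $\sS$ and the action space $\sA$ have sizes $S$ and $A\ge2$. An oblivious adversary fixes MDPs $M_1,\dots,M_T$ on these spaces. At step $t$ the learner sees $s_t$ and picks $a_t$. It receives a random reward $r_t\in[0,1]$ with mean $\bar r_t(s_t,a_t)$ and moves to $s_{t+1}\sim p_t(\cdot\mid s_t,a_t)$. A step $\tau$ with $M_\tau\neq M_{\tau-1}$ is a \emph{change point}, and there are at most $l$ of them.

Every $M_t$ has diameter at most a known $D\ge1$. That is, any state can be reached from any other in at most $D$ expected steps. We write $\rho_t$ for the optimal average reward of $M_t$, and $p_tf(s,a)=\sum_{s'}p_t(s'\mid s,a)f(s')$. There is a function $h_t:\sS\to[0,D]$, depending only on $M_t$, such that
\begin{equation}\label{eq:bellman}
\rho_t+h_t(s)=\max_a\{\bar r_t(s,a)+p_th_t(s,a)\}\qquad\text{for all }s
\end{equation}
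\citep{P94,BT09}. Our performance measure is the expectation of the regret used by \citet{GOA18}.

\begin{definition}[Regret]
The regret after $T$ steps is $\Delta(T)=\E\sum_{t=1}^T(\rho_t-r_t)$.
\end{definition}

Let $\Pi$ be the set of the $A^S$ deterministic stationary policies. In a changing environment, a policy that attains $\rho_t$ only after an arbitrarily costly transient is of no use. We therefore define optimality as follows.

\begin{definition}[Shortfall and policy switches]\label{def:opt}
The \emph{shortfall} $\varepsilon_t(\pi)$ of $\pi\in\Pi$ is the least $\varepsilon\ge0$ for which some $g:\sS\to[0,D]$ satisfies
\[
\bar r_t(s,\pi(s))+p_tg(s,\pi(s))-g(s)\ge\rho_t-\varepsilon\qquad\text{for all }s.
\]
We call $\pi$ \emph{optimal} in $M_t$ if $\varepsilon_t(\pi)=0$. The switching-MDP has \emph{at most $k$ policy switches} if there are optimal policies $\pi_1,\dots,\pi_T$ with $\pi_t\ne\pi_{t-1}$ for at most $k$ values of $t$.\end{definition}

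An optimal policy has expected regret at most $D$ in $M_t$, from every state and over every horizon. Every policy that is greedy in \eqref{eq:bellman} is optimal, so one can always take $k\le l$. The notation $\tO$ hides powers of $\log(SAT)$. For vectors indexed by $\Pi$ we write $|q|=\sum_\pi q(\pi)$ and $\ip{w}{X}=\sum_\pi w(\pi)X(\pi)$.

\section{Proposed algorithm: \carry}\label{sec:alg}
\carry\ (Figure~\ref{fig:alg}) maintains a distribution $w$ on $\Pi$ and works in \emph{rounds} of $W$ \emph{regular steps}, where $W\le T$ is a power of two. It uses the constants
\[
N=SA,\qquad J=\lceil\log_2 2T\rceil,\qquad c=C_0DS\sqrt{AJ},\qquad \lambda=256NJ,
\]
\[
\beta=\frac{\lambda c}{\sqrt W},\qquad B=\lambda^2c\sqrt W,\qquad \eta=\frac1{4C_1cNJ^2W},
\]
where $C_0$ and $C_1$ are sufficiently large absolute constants.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Input:} $\sS$, $\sA$, $D$, $T$ and the round length $W$.

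\textbf{Initialization:} Act arbitrarily for a number of steps drawn uniformly from $\{W,\dots,2W-1\}$. Let $w$ be uniform on $\Pi$.

\textbf{For} each round \textbf{do}
\begin{enumerate}[nosep]
\item Set $q:=(W+N-1)\,w$.
\item \textbf{While} $|q|\ge N$, start a new \emph{phase}. Set $v:=q/|q|$, $\ell:=\lfloor|q|/N\rfloor$, and $z(\pi,s):=A\,v(\pi)$ for all $\pi,s$. Then perform up to $\ell$ regular steps, as follows.
\begin{enumerate}[nosep]
\item Set $n_t:=|q|$ and compute the baseline $b_t$.
\item Choose $a_t$ maximizing $\sum_{\pi:\pi(s_t)=a}z(\pi,s_t)$. Let $x_t$ be the distribution on $\Pi$ proportional to $z(\pi,s_t)\ind\{\pi(s_t)=a_t\}$.
\item Execute $a_t$ and observe $r_t,s_{t+1}$. Subtract $x_t$ from $q$ and from $z(\cdot,s_t)$, and add it to $z(\cdot,s_{t+1})$.
\item With probability $1/n_t$, run a probe, call its output $Z_t$, and end the phase. Otherwise set $Z_t:=0$.
\end{enumerate}
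\item With $\omega_t(\pi):=x_t(\pi)/w(\pi)$ and sums taken over the current round, compute
\[
\bon(\pi):=\frac{q(\pi)+DN\sum_{\text{phases}}v(\pi)}{w(\pi)},\qquad
X(\pi):=\sum_{t\text{ regular}}\omega_t(\pi)\,(r_t-b_t-n_tZ_t)+\bon(\pi).
\]
\item Update $\displaystyle w(\pi):=\Big(1-\frac1T\Big)\frac{w(\pi)e^{\eta X(\pi)}}{\ip{w}{e^{\eta X}}}+\frac1{T|\Pi|}$.
\end{enumerate}
\end{minipage}}
\caption{The \carry\ algorithm.}\label{fig:alg}
\end{figure}

\paragraph{Carrying.} Think of $z(\cdot,s)$ as a stock of policies waiting at state $s$. At each step the learner picks up one unit of stock consisting of policies that agree on an action. It plays that action and drops the load at the next state. Each piece of stock therefore moves along a genuine trajectory of its own policy, in chronological order. No transition model is ever estimated. The quota $q$ ensures that each policy $\pi$ receives about $Ww(\pi)$ units of service per round.

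Different policies are served at different times, so their rewards must be compared with an estimate of $\rho_t$. We use $b_t+n_tZ_t$. Because of the quotas, an error in this estimate is harmless as long as it is \emph{constant} over the round. The estimate is designed to move only when it must.

\paragraph{The baseline.} Let $b^0$ be the average of the $W$ rewards preceding the round. Let $\hat r_{t,m}$ be the average of the $m$ rewards preceding step $t$. Starting from $b^0$, project successively onto the intervals $[\hat r_{t,m}-B/m,\ \hat r_{t,m}+B/m]$ for $m=W,W/2,\dots,1$. The result is $b_t\in[0,1]$.

\paragraph{Probes.} A probe checks whether $\rho_t$ is far above $b_t$. It draws a length in $\{1,2,4,\dots,W\}$ with $\Prb(\text{length}\ge m)=m^{-1/2}$ for each $m$ in this set. It runs a fresh copy of \ucrl\ \citep{JOA10} with confidence parameter $T^{-21}$ for that many steps. Let $y_m$ be the average reward of its first $m$ steps. Put $\theta_{1/2}=b_t+\beta$, and for $m=1,2,4,\dots$ up to the length, put
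\[
\theta_m=\theta_{m/2}+\min\Big\{\Big(y_m-\frac c{\sqrt m}-\theta_{m/2}\Big)_+,\ \frac{3c}{\sqrt m}\Big\}.
\]
The output is $Z_t=\sum_m\sqrt m\,(\theta_m-\theta_{m/2})\in[0,3cJ]$.

\medskip
Our main upper bound also covers policies that are only nearly optimal.

\begin{theorem}\label{thm:upper}
For every switching-MDP with at most $l$ changes and every sequence $\pi_1,\dots,\pi_T\in\Pi$ with at most $k$ switches, \carry\ with round length $W$ satisfies
\[
\Delta(T)=\tO\bigg(DS^4A^{7/2}\Big((k+1)W+\frac TW+l\sqrt W\Big)+SA\sum_{t=1}^T\varepsilon_t(\pi_t)\bigg).
\]
\end{theorem}

Let $W^*$ be the largest power of two not exceeding $\min\{\sqrt{T/(k+1)},(T/l)^{2/3}\}$. Like the window size of \citet{GOA18}, it is tuned using bounds on the amount of change.

\begin{corollary}\label{cor:tuned}
For every switching-MDP with at most $l$ changes and at most $k$ policy switches, \carry\ with round length $W^*$ satisfies
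\[
\Delta(T)=\tO\Big(DS^4A^{7/2}\big(\sqrt{(k+1)T}+l^{2/3}T^{1/3}\big)\Big).
\]
\end{corollary}

The first term dominates exactly when $l\le(k+1)^{3/4}T^{1/4}$. Beyond this point, the changes hurt every algorithm.

\begin{theorem}\label{thm:lower}
For every integer $H\ge2$ there are $c_H,T_H>0$ with the following property. Let $K=k+1$, $T/K\ge T_H$ and $K^{3/4}T^{1/4}\le l\le K^{1/3}T^{2/3}$, and put $m=\lceil(8T/K)^{1/H}\rceil$. For every algorithm, there is a switching-MDP with $Hm$ states, $2m$ actions, $D=H$, at most $l$ changes and at most $k$ policy switches on which
\[
\Delta(T)\ge c_H\,K^{1/5}(lT)^{2/5}.
\]
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $\alpha\in[0,1]$. A regret bound $\mathrm{poly}(D,S,A,\log T)\sqrt T$ is attainable over all switching-MDPs with no policy switch and at most $T^\alpha$ changes if and only if $\alpha\le1/4$.
\end{corollary}
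\begin{proof}
Sufficiency is Corollary~\ref{cor:tuned}. For $1/4<\alpha\le2/3$, Theorem~\ref{thm:lower} gives regret of order $T^{2(1+\alpha)/5}$, and this exponent exceeds $1/2$. On these instances a fixed polynomial in $D,S,A,\log T$ is $T^{\bigO(1/H)}$, which cannot make up the difference when $H$ is large. Increasing $\alpha$ further only enlarges the class.
\end{proof}

Two further results are proved in Appendix~\ref{app:props}. The first shows that the unknown optimal average reward is the cause of the threshold. The second concerns running time.

\begin{proposition}\label{prop:known}
If $\rho_t$ is revealed before each step $t$, then regret $\tO\big(DS^2A^2(\sqrt{(k+1)T}+l)\big)$ is attainable for all switching-MDPs with at most $l$ changes and at most $k$ policy switches.
\end{proposition}

The \emph{learning parity with noise} (LPN) assumption concerns examples $(x,\ip{x}{\sigma}\oplus e)$. Here the secret $\sigma$ and the fresh inputs $x$ are uniform in $\mathbb F_2^d$, and $e$ is Bernoulli$(1/4)$. The assumption is that no algorithm running in time $\mathrm{poly}(d)$ distinguishes such examples from uniform ones with advantage $1/\mathrm{poly}(d)$.

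\begin{proposition}\label{prop:lpn}
Let $0\le\alpha<1/2$. Under the LPN assumption, no algorithm running in time $\mathrm{poly}(D,S,A,T)$ has regret $\mathrm{poly}(D,S,A,\log T)\,(\sqrt T+l^{1-\alpha}T^\alpha)$ on all switching-MDPs with at most $l$ changes and no policy switch.
\end{proposition}

\section{Analysis of \carry}\label{sec:analysis}
We prove Theorem~\ref{thm:upper}. We may assume $cN^3\le W$, since otherwise the claimed bound exceeds $T$.

It is convenient to let the algorithm complete $Q=\lceil T/W\rceil$ rounds, which takes $T'$ steps with $T\le T'\le6T^2$. After step $T$ we keep the MDP $M_T$ and let $\pi_t$ be a fixed policy that is optimal in it. This adds at most one switch. Define
\[
\delta_t=\rho_t+h_t(s_t)-\bar r_t(s_t,a_t)-p_th_t(s_t,a_t)\in[0,2D],\qquad \Gamma=\E\sum_{t\le T'}\delta_t .
\]
Then
\begin{equation}\label{eq:decomp}
r_t=\rho_t-\delta_t+h_t(s_t)-h_t(s_{t+1})+\xi_t,
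\end{equation}
where the $\xi_t$ are martingale differences with $|\xi_t|\le2D$. Telescoping between change points gives
\begin{equation}\label{eq:gamma}
\Delta(T)\le\Gamma+D(l+1),\qquad \E\sum_{t\le T'}(\rho_t-r_t)\ge\Gamma-D(l+1).
\end{equation}
So it suffices to bound $\Gamma$.

Let $\mathcal E$ be the event that $|\sum_{t\in I}(r_t-\rho_t+\delta_t)|\le c\sqrt{|I|}$ for every interval $I\subseteq[1,T']$ on which the MDP is constant. By \eqref{eq:decomp} and Azuma's inequality, $\Prb(\mathcal E)\ge1-T^{-20}$. Every quantity that we bound on $\mathcal E$ is always $\bigO(T^{10})$, so the complement of $\mathcal E$ adds only $\bigO(1)$ to its expectation.

\subsection{Four lemmas}
Put $\bar\omega_t=2NW/n_t\ge1$ at regular steps and $\bar\omega_t=0$ at all other steps. A sum $\sum_t$ without a range runs over the regular steps of one round.

\begin{lemma}\label{lem:carry}
The vectors $z$ and $q$ stay nonnegative, each round has exactly $W$ regular steps, and $\ip{w}{\omega_t}=1$. Moreover:
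\begin{enumerate}[nosep,label=(\alph*)]
\item $\sum_t\omega_t(\pi)=W+N-1-q(\pi)/w(\pi)\le2W$, where $q$ is the final quota.
\item $\omega_t(\pi)\le Nv(\pi)/w(\pi)\le\bar\omega_t$ and $\sum_t\bar\omega_t\le2NJW$. For each fixed $t$, $\E\bar\omega_t\le4NJ$.
\item For every interval $I$ within a phase and every $f:\sS\to[0,D]$,
\[
\Big|\sum_{t\in I}\omega_t(\pi)\big(f(s_t)-f(s_{t+1})\big)\Big|\le DN\frac{v(\pi)}{w(\pi)}.
\]
\item In expectation, a round has at most $J$ probes and at most $3NJ$ phases. Also $\bon(\pi)\le4DNJW$ and $\E\ip{w}{\bon}\le4DN^2J$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a phase that starts at state $s'$, the total stock at $s$ before step $t$ is $A+\ind\{s=s_t\}-\ind\{s=s'\}$. It is at least $A$ at $s_t$, so the chosen action has stock at least $1$. Hence $x_t\le z(\cdot,s_t)$.

The total stock of policy $\pi$ stays equal to $Nv(\pi)$, so $x_t\le Nv$. A phase thus uses at most $\ell Nv\le q$ of the quota with which it began. Each step lowers $|q|$ by one, and $n-\lfloor n/N\rfloor\ge N-1$ for integers $n\ge N$. So $n_t$ takes exactly the values $W+N-1,\dots,N$. This proves the first sentence and (a).

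For (b), note that $v\le2Ww/n_t$ throughout a phase and that $\sum_t1/n_t\le J$. The sequence $(\bar\omega_t)$ is determined by the probe coins and probe lengths, and is then shifted by the independent length of the initialization. So $\E\bar\omega_t$ is an expected average of this sequence over $W$ consecutive steps. These steps meet at most two rounds, which gives the bound $4NJ$.

For (c), the quantity $\sum_sz(\pi,s)f(s)$ lies in $[0,DNv(\pi)]$, and step $t$ changes it by $x_t(\pi)(f(s_{t+1})-f(s_t))$.

For (d), the expected number of probes is $\sum_t1/n_t\le J$. A phase not ended by a probe multiplies $|q|$ by at most $1-1/(2N)$, so there are at most $2NJ$ such phases. Finally, $\bon(\pi)\le2W+D\sum_t\bar\omega_t$ by (b), and $\ip{w}{\bon}=N-1+DN\cdot\#\{\text{phases}\}$.
\end{proof}

Call a round \emph{clean} if no change point lies between $W$ steps before its first step and $W$ steps after its last regular step. At most $3l$ rounds are not clean.

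Let $G$ be the sum of $\delta_t$ over all steps of the round, probes included, and over the $W$ steps before it. Let $e_t$ be the largest average of $\delta$ over the $m$ steps preceding $t$, for $m\in\{1,2,4,\dots,W\}$. Then
\begin{equation}\label{eq:G}
\E\sum_{\text{rounds}}G\le2\Gamma,\qquad \sum_te_t\le JG .
\end{equation}

Next we measure closeness to a change. Put $\chi_t^-=4B/(t-\tau+1)$ if there is a last change point $\tau\le t$ and it satisfies $t-\tau<W$. Put $\chi_t^+=12c/\sqrt{\tau-t}$ if there is a first change point $\tau>t$ and it satisfies $\tau-t\le W$. Otherwise the respective quantity is $0$. The sum $\chi_t=\chi_t^-+\chi_t^+$ is deterministic, vanishes at the regular steps of clean rounds, and satisfies
\begin{equation}\label{eq:chi}
\sum_{t\ge1}\chi_t\le l\,(4BJ+24c\sqrt W)\le5BJl .
\end{equation}

\begin{lemma}\label{lem:base}
On $\mathcal E$, every regular step satisfies
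\[
-\chi_t^--2B/W\le\rho_t-b_t\le e_t+\chi_t^-+2B/W.
\]
In a clean round, on $\mathcal E$, we also have:
\begin{enumerate}[nosep,label=(\alph*)]
\item $-c/\sqrt W\le\rho_t-b^0\le G/W+c/\sqrt W$;
\item $-c/\sqrt W\le\rho_t-b_t\le e_t+G/W+c/\sqrt W$;
\item if $G\le B/4$, then $b_t=b^0$ throughout the round.
\end{enumerate}
\end{lemma}

Let $\bar Z_t$ be the conditional expectation of $n_tZ_t$ just before the probe coin is tossed, and let $\varphi_t=(\rho_t-b_t-\beta)_+$.

\begin{lemma}\label{lem:probe}
Every regular step satisfies
\[
-\frac{2c}{\sqrt W}\ind\{\varphi_t>0\}-\chi_t^+-\frac1T\ \le\ \bar Z_t-\varphi_t\ \le\ \chi_t^++\frac1T .
\]
\end{lemma}

\begin{lemma}\label{lem:var}
There is an absolute constant $C_1$ such that, for any learning rate $\eta$,
\[
\E\sum_{\mathrm{rounds}}\ip{w}{X^2}\le C_1\big(cNJ^2W(\Gamma+Bl)+B^2Q\big).
\]
\end{lemma}

These three lemmas are proved in Appendices~\ref{app:base}--\ref{app:var}.

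\subsection{Proof of Theorem~\ref{thm:upper}}
In each round, let $\pi^*$ be the policy $\pi_t$ at the first step of the round. Write $\omega_t^*=\omega_t(\pi^*)$ and
\[
\Adv=\E\sum_{\text{rounds}}\big(X(\pi^*)-\ip{w}{X}\big).
\]
The weight update keeps $\Adv$ small. We then show that $\Adv$ is at least a constant fraction of $\Gamma$, up to error terms.

\paragraph{Upper bound on $\Adv$.} By Lemma~\ref{lem:carry} and $Z_t\ge0$ we have $X\le6DNJW$, so $\eta X\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, an update increases $\ln w(\pi^*)$ by at least
\[
\eta X(\pi^*)-\eta\ip{w}{X}-\eta^2\ip{w}{X^2}+\ln(1-1/T).
\]
All weights lie in $[1/(T|\Pi|),1]$. We sum over each of the at most $k+2$ stretches of rounds with constant $\pi^*$ and apply Lemma~\ref{lem:var}:
\begin{equation}\label{eq:advup}
\Adv\le\frac{(k+2)\ln(T|\Pi|)+2}{\eta}+\frac{\Gamma+Bl}4+C_1\eta B^2Q
=\frac\Gamma4+\tO\Big(cN^3\big((k+1)W+Q+l\sqrt W\big)\Big).
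\end{equation}

\paragraph{Lower bound on $\Adv$.} Let $\kappa_t=b_t+\bar Z_t-\rho_t$ be the conditional bias of our estimate of $\rho_t$. Using $\ip{w}{\omega_t}=1$,
\[
\Adv=\E\sum_{\text{rounds}}\bigg[\underbrace{\sum_t(\rho_t-r_t)}_{E_1}+\underbrace{\sum_t\omega_t^*(r_t-\rho_t)+DN\!\sum_{\text{phases}}\!\frac{v(\pi^*)}{w(\pi^*)}}_{E_2}+\underbrace{\frac{q(\pi^*)}{w(\pi^*)}-\sum_t(\omega_t^*-1)\kappa_t}_{E_3}-\ip{w}{\bon}\bigg].
\]

\emph{The term $E_1$.} These terms add up to the whole regret, except that of the initialization (at most $2W$) and of the probes. Consider a probe with no change point in the $W$ steps after its launch. By \eqref{eq:ucrl} in Appendix~\ref{app:probe}, its expected regret is at most $2c\,\E\sqrt{\text{length}}\le2cJ$. Any other probe has expected regret at most $\E[\text{length}]\le4\sqrt W$. A probe is launched after a fixed step $t$ with probability $\E\bar\omega_t/(2NW)\le2J/W$, so at most $2Jl$ probes of the second kind are expected. With \eqref{eq:gamma},
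\begin{equation}\label{eq:E1}
\E\sum_{\text{rounds}}E_1\ge\Gamma-D(l+1)-2W-2cJ^2Q-8Jl\sqrt W .
\end{equation}

\emph{The term $E_2$.} If $\pi_t$ switches within a round, the steps from the first switch onward contribute at least $-2W$, by Lemma~\ref{lem:carry}(a). For the other steps, let $g_t$ be a function that witnesses $\varepsilon_t(\pi^*)$ in Definition~\ref{def:opt} and depends only on $(M_t,\pi^*)$. The weight $\omega_t^*$ is fixed before $a_t$ is executed, and it vanishes unless $a_t=\pi^*(s_t)$. Hence the conditional expectation of
\[
\omega_t^*\big(r_t-\rho_t+g_t(s_{t+1})-g_t(s_t)\big)
\]
is at least $-\bar\omega_t\varepsilon_t(\pi_t)$.

Now cut each phase at the change points and apply Lemma~\ref{lem:carry}(c) to $g_t$ on every piece. The sum over phases in $E_2$ pays for the first piece of each phase. A later piece starts at a change point $\tau$ and costs at most $D\bar\omega_\tau$. Since the change points are fixed in advance, Lemma~\ref{lem:carry}(b) gives
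\begin{equation}\label{eq:E2}
\E\sum_{\text{rounds}}E_2\ge-2W(k+1)-4NJ\Big(Dl+\sum_{t=1}^T\varepsilon_t(\pi_t)\Big).
\end{equation}

\emph{The term $E_3$.} For any number $\kappa\in[-1,1]$, Lemma~\ref{lem:carry}(a) gives $\sum_t(\omega_t^*-1)\kappa\le N+q(\pi^*)/w(\pi^*)$. Therefore
\[
E_3\ge-N-\Xi,\qquad\text{where }\ \Xi=\min_{|\kappa|\le1}\sum_t\bar\omega_t|\kappa_t-\kappa| .
\]
We bound $\Xi$ on $\mathcal E$ using the identity $\kappa_t=\max\{b_t-\rho_t,-\beta\}+(\bar Z_t-\varphi_t)$.

In a round that is not clean, take $\kappa=0$. Lemmas~\ref{lem:base} and~\ref{lem:probe} give $|\kappa_t|\le\chi_t+3B/W$. By \eqref{eq:chi} and Lemma~\ref{lem:carry}(b), these rounds contribute at most $4NJ\cdot5BJl+3l\cdot6NJB\le38NJ^2Bl$ in expectation.

In a clean round $\rho_t$ is constant, and we take $\kappa=\max\{b^0-\rho_t,-\beta\}$. By Lemma~\ref{lem:base}, both $\kappa$ and $\max\{b_t-\rho_t,-\beta\}$ lie in $[-\beta,\beta]$, and they agree unless $G>B/4$. If $G\le W\beta/4$, then $b_t=b^0\ge\rho_t-\beta/2$, so $\varphi_t=0$. With Lemma~\ref{lem:probe},
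\[
|\kappa_t-\kappa|\le2\beta\,\ind\Big\{G>\frac B4\Big\}+\frac{2c}{\sqrt W}\ind\Big\{G>\frac{W\beta}4\Big\}+\frac1T\le\frac{16G}{\lambda W}+\frac1T .
\]
Multiplying by $\sum_t\bar\omega_t\le2NJW$ gives $\Xi\le G/8+2NJ$. By \eqref{eq:G},
\begin{equation}\label{eq:E3}
\E\sum_{\text{rounds}}E_3\ge-\frac\Gamma4-3NJQ-38NJ^2Bl-\bigO(1).
\end{equation}

Adding \eqref{eq:E1}--\eqref{eq:E3} and using Lemma~\ref{lem:carry}(d) for the bonus, we obtain
\[
\Adv\ge\frac{3\Gamma}4-\tO\Big(cN^3\big((k+1)W+Q+l\sqrt W\big)+N\sum_{t=1}^T\varepsilon_t(\pi_t)\Big).
\]
Comparison with \eqref{eq:advup} bounds $\Gamma/2$. Since $cN^3=\tO(DS^4A^{7/2})$ and $Q\le2T/W$, the theorem follows from \eqref{eq:gamma}. \qed

\section{Lower bound}\label{sec:lower}
We prove Theorem~\ref{thm:lower}, first for $K=1$. The idea is to raise the rewards along the optimal cycle only at times when a learner who does not know that cycle is certainly away from it. Such a learner sees nothing unusual unless it pays to move. In this section, all implicit constants may depend on $H$.

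\paragraph{The nominal MDP.} Let $u=\lceil2HT^{4/5}l^{-6/5}\rceil$. The states are the pairs $(i,a)\in\mathbb Z_H\times[m]$. For each $a'\in[m]$ there are two actions at $(i,a)$:
\begin{itemize}[nosep]
\item \emph{wait}$(a')$ gives a Bernoulli$(1/2)$ reward. It moves to $(i+1,a')$ with probability $1/u$ and otherwise stays put.
\item \emph{jump}$(a')$ gives reward $0$ and moves to $(i+1,a')$.
\end{itemize}
The adversary draws a uniform \emph{key} $\sigma\in[m]^H$. The states $(i,\sigma_i)$ are \emph{good} and all others are \emph{bad}.

We generate the moves of waiting actions with two clocks, one for good states and one for bad states. Each clock rings at each step independently with probability $1/u$. A waiting learner moves if and only if the clock of its current state rings.

\paragraph{The changes.} Divide time into $n=\lfloor T/(2u)\rfloor$ blocks of $2u$ steps, leaving any remaining steps nominal. Let $F$ be the event that the bad clock is silent throughout a block and the good clock rings at least $H$ times in its first half. As $u\ge2H$,
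\[
\Prb(F)\ge\binom uH u^{-H}(1-1/u)^{3u}\ge p_H:=H^{-H}/64 .
\]
Each block is \emph{special} independently with probability $\phi=l/(100n)$. In a special block the adversary draws the clocks in advance and builds their outcomes into the MDPs $M_t$. If $F$ occurs in a special block, the mean reward for waiting in good states is raised by $\gamma=1/(2\sqrt u)$ during the second half of that block. All other blocks use the nominal MDP. Since $l\le T^{2/3}$,
\begin{equation}\label{eq:orders}
n\asymp T^{1/5}l^{6/5},\qquad \phi\asymp(lT)^{-1/5},\qquad \gamma u\phi n\asymp(lT)^{2/5}.
\end{equation}
In particular, $\phi\le1/2$ for large $T$.

Jumps keep the diameter at most $H$. Consider the policy that plays wait$(\sigma_{i+1})$ in good states and jump$(\sigma_{i+1})$ in bad states. It always moves to or stays in a good state, where it earns the largest mean reward in $M_t$. This mean reward is therefore $\rho_t$, and $g=\rho_t\ind\{\text{good}\}$ shows that the policy is optimal in every $M_t$. Every step has nonnegative expected regret, and a jump costs at least $1/2$.

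A special block with $j$ rings causes at most $2j+3$ changes. By Chernoff's bound, with probability $1-e^{-\Omega(l)}$ there are at most $l/50$ special blocks, with at most $8l/50$ rings in total. In that case there are at most $l$ changes. Since $l\ge T^{1/4}$, conditioning on this event lowers the expected regret by at most $1$ for large $T$. We may therefore analyze the unconditioned process.

\paragraph{What the learner can learn.} Let $\Prb_\sigma$ be the law of the process with key $\sigma$. Let $\Prb_0$ be the law when the rewards are never raised. Under $\Prb_0$ the observations are exactly those of the nominal MDP, so their law does not depend on $\sigma$.

Say that the learner \emph{spells the key} when it completes $H$ consecutive moves that all enter good states. A block becomes \emph{exposed} at its first step in which the learner jumps or spells the key. We use the following observation.
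\begin{equation}\label{eq:hidden}
\text{\parbox{0.85\textwidth}{On $F$, at each step of the second half of a block, the learner is in a bad state unless the block was exposed at an earlier step.}}
\end{equation}
Indeed, without a jump the learner cannot leave a bad state on $F$. If it is in a good state, then it has been in good states throughout the block. It has then moved at each of the at least $H$ rings, and so it has spelled the key.

Fix $\sigma$ and the history before a block. The likelihood ratio of the observations $o$ in this block, under $\Prb_\sigma$ relative to $\Prb_0$, is
\[
L=1+\phi\,\Prb_0(F\mid o)\,(\Lambda-1)\ge\tfrac12 .
\]
Here $\Lambda$ is the product of the factors $1+2\gamma(2r_t-1)$ over the steps of the second half in which the learner waits in a good state. By \eqref{eq:hidden}, $L$ is unchanged if we restrict this product to the steps after exposure. Under $\Prb_0$, each factor has conditional mean $1$ and conditional second moment $1+1/u$. Using $\E_0L=1$,
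\[
\E_0[-\ln L]\le\E_0\frac{(L-1)^2}{L}\le2\phi^2\big((1+1/u)^u-1\big)\Prb_0(\text{exposed})\le4\phi^2\,\Prb_0(\text{exposed}).
\]

Let $R=\lfloor c'(lT)^{2/5}\rfloor$. By \eqref{eq:orders} and $l\ge T^{1/4}$, we can choose $c'>0$ so that $2\phi^2R\le1/64$ and $R\le p_Hn/4$. Stop the process after the $R$-th exposed block, or after the last block if there are fewer. By the chain rule, the Kullback--Leibler divergence between the laws of the stopped observations is at most $4\phi^2R$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Any $H$ consecutive moves spell exactly one key. So under $\Prb_0$ the learner ever spells a uniform $\sigma$ with probability at most $Tm^{-H}\le1/8$. In the true process, averaged over $\sigma$, it therefore spells the key before stopping with probability at most $1/4$.

\paragraph{The regret.} Suppose first that $R$ blocks are exposed with probability at least $1/2$. Then with probability at least $1/4$ the learner jumps at least $R$ times, and $\Delta(T)\ge R/8$.

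Otherwise, at least $n/2$ blocks start before stopping, in expectation. By \eqref{eq:hidden}, the raised rewards play no role in a block until it is exposed. Hence, given $\sigma$ and the past,
\[
\Prb_\sigma(\text{special},\,F,\,\text{not exposed})=\phi\,\Prb_0(F,\,\text{not exposed})\ge\phi\big(p_H-\Prb_\sigma(\text{exposed})\big).
\]
Summing over the blocks that start before stopping, the expected number of such blocks is at least $\phi(p_Hn/2-R)\ge\phi p_Hn/4$. By \eqref{eq:hidden}, each of them costs at least $\gamma u$.

In both cases, \eqref{eq:orders} gives expected regret $\Omega((lT)^{2/5})$, from any initial state.

\paragraph{General $K$.} Concatenate $K$ independent copies of the conditioned construction, each with horizon $T_0=\lfloor T/K\rfloor$ and with $l_0=\min\{l/K,T_0^{2/3}\}$ in place of $l$. Given the earlier copies, the learner is an algorithm that is independent of the current copy. The bounds therefore add up to $\Omega(K(l_0T_0)^{2/5})=\Omega(K^{1/5}(lT)^{2/5})$. Some realization of the adversary's choices attains at least this average. \qed

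\section{Discussion and Further Directions}\label{sec:disc}
Changes that preserve an optimal policy are much cheaper than the rate $\sqrt{lT}$ suggests. Unlike in bandits, however, they are free only up to a point. A stretch of $n$ steps with a common optimal policy can absorb about $n^{1/4}$ of them, and no larger power of $n$.

Several questions remain open. Above the threshold our bounds do not match: for $k=0$ they are $(lT)^{2/5}$ and $l^{2/3}T^{1/3}$. We have not optimized the dependence on $S$ and $A$, and it would be desirable to choose $W$ without knowing $k$ and $l$. Finally, the optimal policies in Theorem~\ref{thm:lower} are optimal in the sense of Definition~\ref{def:opt}, but they are not greedy in \eqref{eq:bellman} at transient states. Our upper bound covers the narrower class of problems with a common greedy policy, but the threshold for that class may be higher.

\appendix
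\renewcommand{\thesection}{\Roman{section}}

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}
Call $m\in\{1,2,4,\dots,W\}$ \emph{valid} if $M_{t-m}=\dots=M_t$. For valid $m$, let $\mu_m$ be $\rho_t$ minus the average of $\delta$ over the $m$ steps before $t$. Then $\mu_m\in[\rho_t-e_t,\rho_t]$. On $\mathcal E$ we have $|\hat r_{t,m}-\mu_m|\le c/\sqrt m\le B/(4m)$, so $\mu_m$ lies in the interval of scale $m$. Projecting onto this interval therefore moves a point towards $\mu_m$ without passing it.

If no $m$ is valid, then $t$ is a change point, $\chi_t^-\ge1$, and the first claim is trivial. Otherwise let $m$ be the largest valid value. Either $m=W$, or $m\ge(t-\tau+1)/2$ for the last change point $\tau$. So $2B/m\le\chi_t^-+2B/W$. After the projection at scale $m$, the current point lies in $[\rho_t-e_t-2B/m,\ \rho_t+2B/m]$. All smaller scales are valid, so the remaining projections keep it there. This proves the first claim.

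In a clean round, (a) follows from $\mathcal E$ applied to the $W$ steps before the round. All scales are valid, so $b_t$ lies in the convex hull of $b^0$ and the points $\mu_m$. This gives (b). If $G\le B/4$, then for every $m$,
\[
|b^0-\hat r_{t,m}|\le\frac Gm+\frac c{\sqrt W}+\frac c{\sqrt m}\le\frac{3B}{4m}.
\]
No projection moves $b^0$, which gives (c). \qed

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
We use Theorem~2 of \citet{JOA10}. In a fixed MDP of diameter at most $D$, for any initial state and any $m>1$, the regret of \ucrl\ with confidence parameter $\delta$ after $m$ steps is at most $34DS\sqrt{Am\log(m/\delta)}$ with probability at least $1-\delta$.

Let $m^*\le W$ be the largest power of two with $M_t=\dots=M_{t+m^*}$, and put $m^*=1/2$ if there is none. Consider a probe of full length $W$. For large $C_0$, with conditional probability at least $1-T^{-19}$,
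\begin{equation}\label{eq:ucrl}
|y_m-\rho_t|\le c/\sqrt m\qquad\text{for all }m\in\{1,2,4,\dots\}\text{ with }m\le m^* .
\end{equation}
The lower bound on $y_m$ is the cited theorem, and is trivial for $m=1$. The upper bound follows from \eqref{eq:decomp}, $\delta_t\ge0$ and Azuma's inequality.

The factors $n_t$ and $\sqrt m$ cancel the probabilities of launching the probe and of reaching length $m$. Hence $\bar Z_t=\E[\theta_W]-\theta_{1/2}$, where the conditional expectation refers to a probe of full length. With $\theta^*=\max\{\rho_t,b_t+\beta\}$, this reads $\bar Z_t-\varphi_t=\E[\theta_W-\theta^*]$.

Under \eqref{eq:ucrl} we claim that $\theta^*-2c/\sqrt m\le\theta_m\le\theta^*$ for all $m\le m^*$. This is clear for $m=1/2$. If it holds for $m/2$, then
\[
y_m-c/\sqrt m-\theta_{m/2}\le\theta^*-\theta_{m/2}\le3c/\sqrt m .
\]
So $\theta_m=\max\{\theta_{m/2},\,y_m-c/\sqrt m\}$, and the claim for $m$ follows.

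If $m^*=W$, we obtain $-2c/\sqrt W\le\theta_W-\theta^*\le0$. If in addition $\varphi_t=0$, then $\theta^*=\theta_{1/2}\le\theta_W$, so $\theta_W=\theta^*$.

If $m^*<W$, the next change point $\tau$ satisfies $\tau-t\le2m^*\le W$. The increments after scale $m^*$ are nonnegative and sum to at most $8c/\sqrt{m^*}$. So $|\theta_W-\theta^*|\le8c/\sqrt{m^*}\le\chi_t^+$.

Finally, $|\theta_W-\theta^*|\le12c\le12T$ always holds, so the failure of \eqref{eq:ucrl} contributes at most $1/T$. \qed

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
By \eqref{eq:decomp}, $X=X_1+\dots+X_6$, where
\begin{gather*}
X_1=\sum_t\omega_t\xi_t,\qquad X_2=\sum_t\omega_t\big(h_t(s_t)-h_t(s_{t+1})\big),\qquad X_3=-\sum_t\omega_t\delta_t,\\
X_4=\sum_t\omega_t(\rho_t-b_t),\qquad X_5=-\sum_t\omega_tn_tZ_t,\qquad X_6=\bon .
\end{gather*}
We bound each $V_i=\E\sum_{\text{rounds}}\ip{w}{X_i^2}$, using Lemma~\ref{lem:carry}, \eqref{eq:G} and \eqref{eq:chi} throughout.

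\begin{enumerate}[leftmargin=*]
\item Martingale differences are orthogonal, and $\ip{w}{\omega_t^2}\le\bar\omega_t$. So $V_1\le8D^2NJWQ$.

\item We have $|X_2|\le2DW$. By Lemma~\ref{lem:carry}(c), $\ip{w}{|X_2|}$ is at most $DN$ times the number of phases plus change points in the round. So $V_2\le2D^2NW(3NJQ+l)$.

\item We have $|X_3|\le4DW$ and $\ip{w}{|X_3|}=\sum_t\delta_t$. So $V_3\le4DW\Gamma$.

\item By the Cauchy--Schwarz inequality, $\ip{w}{X_4^2}\le2W\sum_t(\rho_t-b_t)^2$. Since $|\rho_t-b_t|\le1$, Lemma~\ref{lem:base} gives $(\rho_t-b_t)^2\le2(e_t+\chi_t)+8B^2/W^2$ on $\mathcal E$. So $V_4=\bigO(JW(\Gamma+Bl)+B^2Q)$.

\item Each term $\omega_tn_tZ_t$ lies in $[0,6cNJW]$. Since $\bar Z_t\le3cJ$, the conditional expectation of the sum of all later terms in the round is at most $6cJW$. Expanding the square gives
\[
\E\ip{w}{X_5^2}\le18cNJW\;\E\sum_t\bar Z_t .
\]
On $\mathcal E$, Lemmas~\ref{lem:base} and~\ref{lem:probe} give $\bar Z_t\le e_t+G/W+1/T$ in clean rounds, because $\beta\ge c/\sqrt W$. In the other rounds they give $\bar Z_t\le e_t+\chi_t+3B/W$. So $V_5=\bigO(cNJ^2W(\Gamma+Bl)+cNJWQ)$.

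\item By Lemma~\ref{lem:carry}(d), $V_6\le16D^2N^3J^2WQ$.
\end{enumerate}
All coefficients of $Q$ are $\bigO(B^2)$, and $D^2NWl=\bigO(cNWBl)$. The lemma follows from $X^2\le6\sum_iX_i^2$. \qed

\section{Proofs of Propositions~\ref{prop:known} and~\ref{prop:lpn}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Run \carry\ with $b_t=\rho_t$, without probes, and with $\eta=1/(C_2DNJW)$ for a large absolute constant $C_2$. Then $\kappa_t=0$, so $E_3\ge0$. The probe terms in \eqref{eq:E1} disappear, and \eqref{eq:E2} is unchanged. Hence
\[
\Adv\ge\Gamma-\bigO\big((k+1)W+DN^2JQ+DNJl\big).
\]
In Appendix~\ref{app:var} we now have $X_4=X_5=0$. The bounds on $V_1,V_2,V_3,V_6$ and the argument for \eqref{eq:advup} give
\[
\Adv\le\Gamma/2+\tO\big(DN^2((k+1)W+Q+l)\big).
\]
Choose $W\asymp\sqrt{T/(k+1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lpn}]
Suppose such an algorithm exists. Let $\iota=(1/2-\alpha)/2$, let $n$ be a sufficiently large power of $d$, and let $\gamma=n^{-1/2-\iota}$.

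\emph{The MDPs.} For $x\in\mathbb F_2^d$ and $y\in\mathbb F_2$, define $M(x,y)$ on the states $(i,z)\in\{0,\dots,d\}\times\mathbb F_2$ as follows.
\begin{itemize}[nosep]
\item For $i<d$, action $a\in\{0,1\}$ gives reward $1/2$ and leads to $(i+1,z\oplus ax_{i+1})$.
\item For $i=d$, both of these actions lead to $(0,0)$ and give reward $o_t\oplus z$. Here the $o_t$ are independent bits with mean $1/2+(-1)^y\gamma$.
\item A third action gives reward $0$ and flips $z$.
\end{itemize}
The diameter is at most $d+1$, and the optimal average reward is $1/2+\gamma/(d+1)$. If $y=\ip{x}{\sigma}$, then the policy that plays $\sigma_{i+1}$ in layer $i<d$ and $0$ in layer $d$ attains this value with a bias of span at most $3\gamma\le1$. So it is optimal. Thus $n$ segments of $n$ steps each, with MDPs $M(x_j,\ip{x_j}{\sigma})$, form an instance with $T=n^2$, $l<n$ and no policy switch.

\emph{Simulation from noisy labels.} Let $P_y$ be the law of the $n$ bits $o_t$ of a segment. Let $\tilde P_y$ be $P_y$ conditioned on the likelihood ratio $P_0/P_1$ lying in $[1/3,3]$. This event has the same probability for both values of $y$. By Hoeffding's inequality, that probability is $1-e^{-\Omega(n^{2\iota})}$.

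Hence $\nu_y=(3\tilde P_y-\tilde P_{1\oplus y})/2$ is a probability distribution. It is exchangeable with explicit weights, so it can be sampled in polynomial time up to negligible error. It satisfies
\[
\tfrac34\nu_y+\tfrac14\nu_{1\oplus y}=\tilde P_y,\qquad \nu_0+\nu_1=\tilde P_0+\tilde P_1 .
\]
Given examples $(x_j,\tilde y_j)$, we simulate segment $j$ with the transitions defined by $x_j$ and with bits drawn from $\nu_{\tilde y_j}$. We accept with probability equal to the average reward of the algorithm.

\emph{The advantage.} For LPN examples, the simulation matches the instance above up to negligible error. The acceptance probability is therefore at least
\[
\frac12+\frac\gamma{d+1}-\mathrm{poly}(d,\log n)\,n^{\alpha-1}=\frac12+\frac{(1-o(1))\gamma}{d+1},
\]
because $n^{\alpha-1}=\gamma n^{-\iota}$.

For uniform examples, the simulation matches the MDPs $M(x_j,y_j)$ with independent uniform labels $y_j$. A segment contains at most $2n/(d+1)$ moves out of layer $d$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is $\bigO(n^{-\iota})$. So the expected sum of $(-1)^{z\oplus y_j}$ over these moves is $\bigO(n^{1-\iota}/(d+1))$, and the acceptance probability is at most $1/2+o(\gamma/(d+1))$.

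The difference between the two cases is inverse polynomial in $d$, which contradicts the LPN assumption.
\end{proof}

\end{document}
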